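# Approximate Labeling below the Factor $2d_{\max}/d_{\min}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A primal-dual algorithm for Metric Labeling is presented whose approximation factor is strictly below $2\rho$, where $\rho=d_{\max}/d_{\min}$, for every graph and every semimetric. The factor is $\left(2-\frac1{\alpha+1}\right)\rho$, where $\alpha$ measures how many labels are mutually distant and never exceeds the number $k$ of labels. The algorithm is deterministic, consists of polynomially many maximum flows followed by a rounding step, and returns a dual certificate.

The relative saving vanishes as $\alpha$ grows, and we show that it must for any guarantee certified by the standard linear program. For every $\rho$, there are metrics whose integrality gap is arbitrarily close to $2\rho$. For $\rho\ge2$ and almost every semimetric with nonzero values in $\{1,\rho\}$, both the gap and our factor are $2\rho-\Theta(\rho/\log k)$. When each object admits at most two labels, we obtain the factor $2(\rho+1)/3$ and prove that it equals the worst-case gap.

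## 1 Introduction

In the Metric Labeling problem of Kleinberg and Tardos [1], each of the $n$ vertices of a graph $G=(V,E)$ must receive one of $k\ge2$ labels from a set $L$. The cost of a labeling $f$ is
$$C(f)=\sum_{p\in V}c_{p,f_p}+\sum_{pq\in E}w_{pq}\,d_{f_pf_q},$$
with label costs $c_{p,a}\in[0,\infty]$ and edge weights $w_{pq}>0$. The labels of finite cost at $p$ form a nonempty set $L_p$, and are called *admissible*. We assume only that $d$ is a *semimetric*: it is symmetric, zero on the diagonal and positive elsewhere. Its extreme nonzero values are $d_{\min}$ and $d_{\max}$, and $\rho=d_{\max}/d_{\min}$.

One family of algorithms rounds a linear program. It gives the factor 2 for the Potts metric [1], the factor $O(\log k)$ for all metrics [1, 5], and better factors for several special distances [3]. A second family works with minimum cuts. The expansion algorithm of Boykov, Veksler and Zabih [4] has factor $2\rho$ for metrics. Komodakis and Tziritas [2] connected the two families through the primal-dual schema, and obtained $2\rho$, with a dual certificate, for all semimetrics. Kumar and Dokania [6] later matched a large class of rounding procedures by cut-based moves.

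To our knowledge, $2\rho$ has remained the best factor for arbitrary semimetrics. Even for the Potts metric, 2 is still quoted as the best known factor [7], although improvements exist for very few labels [8].

This paper makes the following contributions.

- **A smaller factor on every instance.** Under the hypotheses of [2], we obtain the factor $\left(2-\frac1{\alpha+1}\right)\rho$ with a dual certificate (Theorem 3.4). The parameter $\alpha\in[2,k]$ is defined in Section 2.3. For the Potts metric the factor is at most $2-\frac1{k+1}$. The number of maximum flows is polynomial in $n$ and $k$ and does not depend on the costs.
- **An exact answer for two admissible labels.** If all $|L_p|\le2$, one maximum flow and a rounding step give the factor $2(\rho+1)/3$ (Theorem 4.1). This is the worst-case integrality gap of such instances.
- **Matching limits.** If all $|L_p|\le s$, where $s\ge2$, we save at least $\rho/(s+1)$ over $2\rho$. The linear program does not permit a worst-case saving above $(4\rho-2)/(s+1)$, even for metrics (Theorem 5.3). For $\rho\ge2$, our saving also has the optimal order for almost every semimetric with nonzero values in $\{1,\rho\}$ (Theorem 5.4).

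The saving is a constant fraction of $2\rho$ only when $\alpha$ is bounded. Theorem 5.3 shows that this linear program cannot support a better bound in terms of $\rho$ alone, which [2] observed for $\rho=1$. For specially structured distances, and for metrics with $\rho\gg\log k$, the specialized algorithms above can remain preferable.

Our rounding step is that of [1], applied after a reweighting. Transforming a fractional solution before rounding it is an established idea for Multiway Cut [9]. The new ingredient is a transformation that couples the labels through $d$, together with Lemma 3.3, which needs no triangle inequality.

## 2 The primal-dual schema

For a nonnegative vector $z$, we write $|z|$ for the sum of its entries and $z(A)$ for the sum over $A$. The total weight of the edges leaving $A\subseteq V$ is $w(\partial A)$.

### 2.1 Metric Labeling as a linear program

The relaxation of [3] has a probability vector $x_p$ on $L$ for each vertex, and a coupling $x_{pq}$ of $x_p$ and $x_q$ for each edge. It minimizes
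$$\sum_{p,a}c_{p,a}x_{p,a}+\sum_{pq}w_{pq}\sum_{a,b}d_{ab}x_{pq,ab}.$$
Its dual maximizes $\sum_py_p$ subject to
$$y_p\le c_{p,a}+\sum_{q:\,pq\in E}y_{pq,a},\qquad y_{pq,a}+y_{qp,b}\le w_{pq}d_{ab}.\tag{1}$$
Following [2], we call the $y_{pq,a}$ *balance variables*. By weak duality, a labeling that costs at most $F\sum_py_p$ for some feasible $y$ is an $F$-approximation. The *integrality gap* of an instance is the ratio of its integral optimum to its fractional optimum. No factor certified in this way can be smaller than the gap.

We treat the components of $G$ separately, so assume that $G$ is connected. Assume also that no constant labeling costs zero, since such a labeling is optimal.

### 2.2 Constructing the capacitated graph $G_a^y$

Define the *price* of giving label $a$ to a set $A\subseteq V$ as
$$\kappa(A,a)=\sum_{p\in A}c_{p,a}+\frac{d_{\min}}2\,w(\partial A).$$
By our assumptions, every nonempty set has positive price. Covering $V$ by such labeled sets was used for the Potts metric in [10].

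Given $y\in\mathbb R_{\ge0}^V$, the graph $G_a^y$ consists of $G$, a source and a sink. Each vertex $p$ has an arc of capacity $y_p$ from the source and an arc of capacity $c_{p,a}$ to the sink. Each edge $pq$ has capacity $w_{pq}d_{\min}/2$ in both directions. The cut with $A$ on the source side has capacity
$$|y|+\kappa(A,a)-y(A).\tag{2}$$

**Lemma 2.1.** *If $y(A)\le\kappa(A,a)$ for all $A$ and $a$, then $k$ maximum flows extend $y$ to a solution of (1).*

*Proof.* By (2), a maximum flow in $G_a^y$ saturates every source arc. Let $y_{pq,a}$ be its net flow from $p$ to $q$. Flow conservation gives the first constraint of (1). The left side of the second is zero if $a=b$, and at most $w_{pq}d_{\min}$ otherwise. □

### 2.3 The diversity of a set of labels

Define the *similarity matrix* $S$ by $S_{ab}=1-d_{ab}/d_{\max}$. It is symmetric, its entries lie in $[0,1]$, and its diagonal entries are 1. The *diversity* $\alpha(B)$ of a nonempty set $B\subseteq L$ is given by
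$$\frac1{\alpha(B)}=\min\{z^TSz:\ z\text{ a probability vector supported on }B\}.\tag{3}$$
This is the maximum diversity studied by Leinster and Meckes [11]. Equivalently, $(1-1/\alpha(B))\,d_{\max}$ is the largest possible mean distance between two independent, identically distributed labels of $B$. The parameter of an instance is
$$\alpha=\max\Big\{2,\ \max_p\alpha(L_p)\Big\}.$$
The algorithm never needs to compute it.

**Properties 2.2.**

(a) *We have $\alpha(B)\le|B|$ and $2\le\alpha\le\alpha(L)\le k$.*

(b) *Let $0<\tau\le1$. If no $j+1$ labels of $B$ are pairwise farther apart than $(1-\tau)d_{\max}$, then $\alpha(B)\le j/\tau$.*

*Proof.* (a) We have $z^TSz\ge\sum_az_a^2\ge1/|B|$. Diversity is monotone in $B$, and two labels at distance $d_{\max}$ have diversity 2.

(b) Join two distinct labels of $B$ when their distance is at most $(1-\tau)d_{\max}$, and let $W$ be the adjacency matrix. Then $S\ge\tau(I+W)$ entrywise on $B$. By the Motzkin–Straus theorem [12], the minimum of $z^T(I+W)z$ over probability vectors is the reciprocal of the independence number. That number is at most $j$. □

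## 3 The PDR algorithm

The algorithm, called PDR (primal-dual with reweighting), is shown in Fig. 1. It builds a fractional cover of $V$ together with a dual solution, reweights the cover, and then assigns labels.

> **INIT.** Set $\delta=1/(48k^2)$, $N=\lceil\delta^{-2}\ln 2n\rceil$ and $x=0$. Set $m_p=0$ for all $p$.
>
> **UPDATE.** While some $m_p<N$:
> 1.  Set $u_p=(1-\delta)^{m_p}$ if $m_p<N$, and $u_p=0$ otherwise.
> 2.  Find $(A,a)$ with $u(A)>0$ that minimizes $r=\kappa(A,a)/u(A)$. Record the vector $ru$.
> 3.  For every $p\in A$, add 1 to $m_p$ and $1/N$ to $x_{p,a}$.
>
> **CERTIFY.** Let $y$ be the recorded vector of largest sum. Extend it by Lemma 2.1.
>
> **REWEIGHT.** Set $\lambda_p=\Phi(x_p)$, where $\Phi(z)_a=z_a\left(1+\tfrac12(Sz)_a\right)$.
>
> **ASSIGN.** Compute $f$ from the vectors $\lambda_p$ by Lemma 3.2.

*Fig. 1: Pseudocode for PDR.*

### 3.1 An intuitive view of the reweighting

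This subsection is motivation only. Suppose that a little mass is removed from label $a$ of a probability vector $z$. When the rounding of [1] is affected, it replaces $a$ by a fresh sample from $z$. The mean cost of the replacement is $(1-(Sz)_a)\,d_{\max}$. Moving mass involves one removal and one insertion, which explains the bound $2d_{\max}$.

The discount $(Sz)_a$ may vanish for the label that moves. Its average under $z$, however, is at least $1/\alpha$, and the map $\Phi$ shares this average among all labels.

After reweighting, each unit removed from $a$ takes away an extra $(Sz)_a/2$ at $a$, and the same amount again at labels similar to $a$. To first order, the discount pays for both. Meanwhile the total mass has grown by at least $1/(2\alpha)$, so every removal is less likely to affect the outcome.

### 3.2 Updating the primal and dual variables

Step 2 of UPDATE uses the standard parametric cut method [13], once for each label $a$. Start with $A=\{p:a\in L_p\}$, and skip $a$ if $u(A)=0$. Put $r=\kappa(A,a)/u(A)$. By (2), one maximum flow in $G_a^{ru}$ finds the smallest minimizer $A'$ of $\kappa(\cdot,a)-ru(\cdot)$.

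If $A'$ is empty, then $A$ has the least ratio. Otherwise $A'$ has a smaller ratio, and we repeat with $A'$. The smallest minimizers are nested as $r$ decreases [13], so the sets shrink strictly and $n$ flows suffice.

The next lemma is the usual multiplicative-weights analysis of a covering program [14].

**Lemma 3.1.** *UPDATE stops after at most $nN$ iterations, and $y$ satisfies the hypothesis of Lemma 2.1. Each $x_p$ is supported on $L_p$ and has $|x_p|\ge1$. Moreover,*
$$K(x):=\sum_{p,a}c_{p,a}x_{p,a}+\frac{d_{\min}}2\sum_{pq}w_{pq}\|x_p-x_q\|_1\le(1+3\delta)|y|.$$

*Proof.* Each iteration increments a counter that is below $N$, and at the end $|x_p|=m_p/N\ge1$. Only sets of finite price are selected. By the minimality of $r$, every recorded vector satisfies the hypothesis of Lemma 2.1.

Let $u^t,r_t,A_t,\kappa_t$ be the weights, ratio, set and price in iteration $t=1,\dots,\ell$. Since $r_t|u^t|\le|y|$, we have $\kappa_t\le|y|$ and
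$$|u^{t+1}|\le|u^t|-\delta\,u^t(A_t)=|u^t|-\frac{\delta\kappa_t}{r_t}\le|u^t|\,e^{-\delta\kappa_t/|y|}.$$
Also $|u^1|=n$ and $|u^\ell|\ge(1-\delta)^{N-1}$. Using $\ln\frac1{1-\delta}\le\frac\delta{1-\delta}$, we obtain
$$\sum_{t=1}^{\ell}\kappa_t\le|y|\left(\frac{\ln n}\delta+\frac{N-1}{1-\delta}+1\right)\le N(1+3\delta)|y|.$$
By the triangle inequality for $\|\cdot\|_1$, iteration $t$ increases $K(x)$ by at most $\kappa_t/N$. □

### 3.3 Assigning the labels

For nonzero $\lambda,\mu\in\mathbb R_{\ge0}^L$, put $\nu=(\lambda-\mu)^+$ and define
$$J(\lambda,\mu)=\frac1{|\mu|+|\nu|}\sum_a\nu_a\left(1-\frac{(S\mu)_a}{|\mu|}\right).$$

**Lemma 3.2.** *Given nonzero nonnegative vectors $\lambda_p$ supported on the sets $L_p$, one can find, deterministically and in polynomial time, a labeling of cost at most*
$$\sum_{p,a}c_{p,a}\frac{\lambda_{p,a}}{|\lambda_p|}+d_{\max}\sum_{pq}w_{pq}\big(J(\lambda_p,\lambda_q)+J(\lambda_q,\lambda_p)\big).\tag{4}$$

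*Proof.* We use the process of [1]. Let $R=\max_{p,a}\lambda_{p,a}$. Repeatedly draw $(a,\theta)$ uniformly from $L\times[0,R)$, and give label $a$ to every unlabeled $p$ with $\theta<\lambda_{p,a}$. Then $p$ receives $a$ with probability $\lambda_{p,a}/|\lambda_p|$.

Fix an edge $pq$, and write $\lambda=\lambda_p$ and $\mu=\lambda_q$. The first draw that labels either endpoint is uniform on the region $\theta<\max(\lambda_a,\mu_a)$, which has measure $|\mu|+|\nu|$. If this draw labels both endpoints, the edge costs nothing.

With probability $\nu_a/(|\mu|+|\nu|)$, the draw gives $a$ to $p$ alone. In that case $q$ later receives a label distributed as $\mu/|\mu|$, whose mean distance from $a$ is $d_{\max}(1-(S\mu)_a/|\mu|)$. The remaining case is symmetric. Hence (4) is exactly the expected cost.

The same formulas give the conditional expected cost after any partial labeling. Draws that label no new vertex leave this quantity unchanged. Therefore some draw that labels a new vertex does not increase it. There are at most $nk$ distinct such draws, so we can test them all. After at most $n$ choices, every vertex is labeled. □

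The following estimate is the core of the analysis. It compares two vectors directly, because a semimetric does not allow us to divide a change into small steps.

**Lemma 3.3.** *Let $z',z\in\mathbb R_{\ge0}^L$ be nonzero, and put $\Lambda=|\Phi(z)|$. Then*
$$J(\Phi(z'),\Phi(z))\le\frac12\left(1+\frac1{\Lambda^2}\right)\big|(z'-z)^+\big|.$$

*Proof.* Put
$$h=(z'-z)^+,\quad\sigma=Sz,\quad\mu=\Phi(z),\quad\nu=(\Phi(z')-\mu)^+,\quad\beta=\tfrac12(1+\Lambda^{-2}).$$
Since $S$ is nonnegative, $\Phi$ is coordinatewise monotone. As $z'\le z+h$, it follows that
$$\nu_a\le\Phi(z+h)_a-\Phi(z)_a=h_a\left(1+\frac{\sigma_a}2\right)+\frac12(z_a+h_a)(Sh)_a.\tag{5}$$

Let $g_a=1-(S\mu)_a/\Lambda$ and $Q=\sum_a\nu_ag_a$. Then $0\le g_a\le1$. Since $\mu\ge z$, we also have $g_a\le1-\sigma_a/\Lambda$. Apply the latter bound to the first term of (5), and apply $g_a\le1$ to the second. The symmetry of $S$ gives $z^TSh=\sum_ah_a\sigma_a$, so
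$$Q\le\sum_ah_a\left[\left(1+\frac{\sigma_a}2\right)\left(1-\frac{\sigma_a}\Lambda\right)+\frac{\sigma_a}2\right]+\frac12h^TSh.$$
The expression in brackets equals
$$\frac{\Lambda^2+1-(\sigma_a-\Lambda+1)^2}{2\Lambda},$$
which is at most $\beta\Lambda$.

Next, $h^TSh\le|h|^2$. Also $\beta\Lambda=\frac12(\Lambda+\Lambda^{-1})\ge1$ and $\beta\ge\frac12$, so $\beta^2\Lambda\ge\frac12$. With $t=\beta|h|$, we get
$$Q\le\beta\Lambda|h|+\tfrac12|h|^2\le\Lambda\,t(1+t).$$
Finally, $|\nu|\ge Q$, and $Q/(\Lambda+Q)$ increases with $Q$. Therefore
$$J(\Phi(z'),\mu)=\frac Q{\Lambda+|\nu|}\le\frac Q{\Lambda+Q}\le\frac{t(1+t)}{1+t+t^2}\le t.\qquad\square$$

**Theorem 3.4.** *For every graph and every semimetric, PDR returns a labeling $f$ and a solution $y$ of (1) such that*
$$C(f)\le\left(2-\frac1{\alpha+1}\right)\frac{d_{\max}}{d_{\min}}\sum_py_p.$$
*It is deterministic, uses $O(n^2k^5\log 2n)$ maximum flows, and runs in polynomial time on rational input.*

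*Proof.* Put $\gamma=1+\left(1+\frac1{2\alpha}\right)^{-2}$. By Lemma 3.1 and (3), every vertex satisfies
$$|\lambda_p|=|x_p|+\tfrac12x_p^TSx_p\ge1+\frac1{2\alpha}.$$
Applying Lemma 3.3 in both directions along an edge gives
$$J(\lambda_p,\lambda_q)+J(\lambda_q,\lambda_p)\le\frac\gamma2\|x_p-x_q\|_1.$$

For the label costs, use $(Sx_p)_a\le|x_p|$ and $|\lambda_p|\ge|x_p|\ge1$:
$$\frac{\lambda_{p,a}}{|\lambda_p|}\le x_{p,a}\,\frac{1+|x_p|/2}{|x_p|}\le\frac32x_{p,a}.$$
Since $\alpha\ge2$, we have $\gamma\ge41/25>3/2$. Lemmas 3.2 and 3.1 now yield
$$C(f)\le\gamma\rho\,K(x)\le(1+3\delta)\gamma\rho\,|y|.$$

It remains to absorb the factor $1+3\delta$. Write $\xi=1/\alpha\in[1/k,1/2]$ and $\gamma'=2-\frac1{\alpha+1}=1+\frac1{1+\xi}$. Then
$$\frac{\gamma'-\gamma}\gamma=\frac{\xi^2}{4(1+\xi)\left(1+(1+\xi/2)^2\right)}\ge\frac{\xi^2}{16}\ge3\delta.$$

There are at most $nN$ iterations with $nk$ flows each, and $k$ further flows in CERTIFY. All numbers have polynomial bit length, because $N$ is polynomial. □

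## 4 Instances with two admissible labels

Suppose that $|L_p|\le2$ for all $p$, as happens when two proposed labelings are combined. Roof duality [15] provides an optimal solution $x$ of the relaxation with all $x_{p,a}\in\{0,\frac12,1\}$. One maximum flow finds this solution together with an optimal dual solution. We apply Lemma 3.2 with $\lambda_p=x_p$.

**Theorem 4.1.** *If all $|L_p|\le2$, then for every semimetric the resulting labeling costs at most $2(\rho+1)/3$ times the fractional optimum.*

*Proof.* The label costs in (4) equal their fractional values. So does the cost of an edge with an integral endpoint, or with identical vectors at its endpoints. Two kinds of edge remain.

If the supports are disjoint pairs, then (4) charges the mean of the costs of the two matchings between them. The relaxation pays at least the cheaper one. The ratio is at most $(1+\rho)/2$.

If the supports are $\{a,b\}$ and $\{a,c\}$, then (4) charges $(d_{ab}+d_{ac}+2d_{bc})/6$ per unit of weight. The relaxation pays at least $\frac12\min(d_{bc},\,d_{ab}+d_{ac})$. The ratio is at most $(2\rho+2)/3$ if the first term attains the minimum, and at most $(\rho+1)/3$ otherwise. □

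## 5 Optimality properties of the algorithms

The instances below combine two known constructions. One is the Potts gap example of [1]. The other is due to Karloff, Khot, Mehta and Rabani [16], whose objects are pairs of vertices of an expander. We use $s$-element sets and count the cost exactly.

### 5.1 A family of gap instances

Fix $s\ge2$ and a semimetric with $d_{\min}=1$ and $d_{\max}=\rho$. Let $F$ be the graph of label pairs at distance $\rho$, and let $H$ be a graph whose edges are label pairs at distance 1. We write $e_F(Y)$ and $e_H(Y)$ for their numbers of edges inside $Y\subseteq L$. A set of labels is *spread* if it is a clique of $F$. For $T\subseteq L$, let $X_T$ be the set of labels at distance $\rho$ from every member of $T$.

The instance $I_s$ has the spread $s$-sets as its vertices. At a vertex $B$, the labels in $B$ cost zero and all others are inadmissible. For every spread $(s-1)$-set $T$ and every edge $ab$ of $H$ inside $X_T$, an edge of weight 1 joins $T\cup\{a\}$ to $T\cup\{b\}$.

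**Lemma 5.1.** *Let $|U|=s+1$, and let $\phi:U\to U$ have no fixed point. Give a pair $\{a,b\}\subseteq U$ the score 1 if $\phi$ swaps $a$ and $b$. Give any other pair the score $\rho$ if $\phi(a)\ne\phi(b)$, and 0 otherwise. Then the total score is at least $\rho(s-1)+1$.*

*Proof.* The map $\phi$ is not constant, so at least $s$ pairs have different images. If no pair is swapped, the total is at least $\rho s$.

Otherwise, let $\{a,b\}$ be swapped. For each of the other $s-1$ elements $v$, the image $\phi(v)$ differs from $\phi(a)$ or from $\phi(b)$. Neither $\{v,a\}$ nor $\{v,b\}$ is swapped, so one of them scores $\rho$. □

**Lemma 5.2.** *Assume that a spread $(s+1)$-set exists. Suppose that there are $\pi,\epsilon>0$ such that*
$$|e_H(Y)-\pi e_F(Y)|\le\epsilon\pi\,e_F(X_T)\tag{6}$$
*for all spread $(s-1)$-sets $T$ and all $Y\subseteq X_T$. Then the integrality gap of $I_s$ is at least*
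$$2\rho-\frac{4\rho-2}{s+1}-2\rho s^2\epsilon.$$

*Proof.* Let $M$ be the number of spread $(s+1)$-sets. Then $\sum_Te_F(X_T)=\binom{s+1}2M$.

Give each vertex the uniform distribution on its admissible labels. Along an edge, keep the mass on $T$ fixed and move mass $1/s$ from $a$ to $b$. By (6), this fractional solution costs at most
$$(1+\epsilon)\,\pi M\,\frac{s+1}2.\tag{7}$$

Now fix a labeling $f$ of finite cost. For each $T$, partition $X_T$ into classes $Y_t$ for $t\in T$, and a class $Y_*$. Put $a$ in $Y_t$ if $f(T\cup\{a\})=t$, and in $Y_*$ if $f(T\cup\{a\})=a$.

An edge of $H$ between different classes costs $\rho$. An edge inside $Y_*$ costs 1, and all other edges cost zero. The edges associated with $T$ therefore cost
$$\rho\,e_H(X_T)-\rho\sum_{t\in T}e_H(Y_t)-(\rho-1)e_H(Y_*).\tag{8}$$
By (6), replacing $e_H$ with $\pi e_F$ changes (8) by at most $\rho(s+1)\epsilon\pi\,e_F(X_T)$.

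After this replacement, group the pairs $(T,\{a,b\})$ according to the spread set $U=T\cup\{a,b\}$. Define $\phi(v)=f(U\setminus\{v\})$, a map with no fixed point. The contribution of $(T,\{a,b\})$ is exactly $\pi$ times the score of $\{a,b\}$ in Lemma 5.1. Hence
$$C(f)\ge\pi M\left[\rho(s-1)+1-\rho(s+1)\epsilon\binom{s+1}2\right].$$
Dividing by (7) shows that the gap is at least
$$\frac1{1+\epsilon}\left[2\rho-\frac{4\rho-2}{s+1}-\rho s(s+1)\epsilon\right].$$
This is at least $2\rho-\frac{4\rho-2}{s+1}-\rho(s^2+s+2)\epsilon$, and $s^2+s+2\le2s^2$. □

### 5.2 Metrics with a prescribed ratio

**Theorem 5.3.** *For every $\rho\ge1$, $s\ge2$ and $\eta>0$, there is a metric with $d_{\max}/d_{\min}=\rho$, and an instance with all $|L_p|=s$, whose integrality gap is at least*
$$2\rho-\frac{4\rho-2}{s+1}-\eta.$$

*Proof.* Let $H$ be a $\Delta$-regular graph on $k$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt\Delta$. For arbitrarily large fixed $\Delta$, such graphs exist with $k\to\infty$ [17]. Let $d$ be the shortest-path metric of $H$, truncated at $\rho$. For large $k$, we have $d_{\min}=1$ and $d_{\max}=\rho$.

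Each label is at distance less than $\rho$ from at most $b=\Delta^{\lceil\rho\rceil}$ labels, itself included. Thus spread $(s+1)$-sets exist for large $k$, and
$$|X_T|\ge k-sb,\qquad\big|e_F(Y)-|Y|^2/2\big|\le bk/2.$$
The expander mixing lemma gives $\big|e_H(Y)-\frac\Delta{2k}|Y|^2\big|\le\sqrt\Delta\,k$.

Take $\pi=\Delta/k$. The left side of (6) is then at most $\sqrt\Delta\,k+\Delta b/2$, while $\pi e_F(X_T)=(1-o(1))\Delta k/2$. So (6) holds with $\epsilon=3/\sqrt\Delta$ once $k$ is large. Choose $\Delta$ large enough and apply Lemma 5.2. □

For $s=2$, this bound matches Theorem 4.1. For general $s$, Theorem 3.4 saves at least $\rho/(s+1)$, which is more than a quarter of the largest saving that can be certified in the worst case.

Letting $s\to\infty$ shows that $2\rho$ is exactly the supremum of the integrality gap over metrics with ratio $\rho$. Gaps of this relaxation also give Unique Games hardness for Metric Labeling, by the reduction of Manokaran, Naor, Raghavendra and Schwartz [18].

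### 5.3 Typical two-valued semimetrics

The diversity can be exponentially smaller than $k$. For almost all two-valued semimetrics with $\rho\ge2$, it determines the order of the best possible saving.

**Theorem 5.4.** *Let $\rho\ge2$. Give each pair of distinct labels the distance 1 or $\rho$, independently and with equal probability. With probability tending to 1 as $k\to\infty$, both of the following hold.*

(a) *On every instance with this semimetric, PDR has factor at most $\left(2-\frac1{4\log_2k+1}\right)\rho$.*

(b) *Some instance with this semimetric has integrality gap at least $\left(2-\frac{17}{\log_2k}\right)\rho$.*

*Proof.* Let $H$ be the graph of all pairs at distance 1.

(a) For $t=\lceil2\log_2k\rceil$, the expected number of independent $t$-sets of $H$ is at most $2^{t/2}/t!$, which tends to zero. Property 2.2(b) with $\tau=1/2$ then gives $\alpha(L)\le4\log_2k$. Apply Theorem 3.4.

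(b) Take $s=\lfloor\frac14\log_2k\rfloor$, and fix any $(s-1)$-set $T$. The size $m=|X_T|$ is binomial, with mean at least $k^{3/4}$ for large $k$. Hence $m\ge k^{3/4}/2$, except with probability $\exp(-\Omega(k^{3/4}))$.

Condition on all pairs that meet $T$. For $Y\subseteq X_T$, the difference $e_H(Y)-e_F(Y)$ is a sum of at most $m^2/2$ independent random signs. By Hoeffding's inequality, its absolute value exceeds $m^{3/2}$ with probability at most $2e^{-m}$.

Take a union bound over the $2^m$ sets $Y$, and then over the $\exp(O(\log^2k))$ sets $T$. With probability tending to 1, every $T$ satisfies $m\ge k^{3/4}/2$ and
$$|e_H(Y)-e_F(Y)|\le m^{3/2}\quad\text{for all }Y\subseteq X_T.$$
In particular, $e_F(X_T)\ge m^2/5$ for large $k$. Therefore (6) holds with $\pi=1$ and $\epsilon=O(k^{-3/8})$.

Every set of at most $s-1$ labels has a common neighbor in $F$, so a spread $(s-1)$-set can be built greedily. It extends to a spread $(s+1)$-set because $e_F(X_T)>0$. Lemma 5.2 now gives a gap of at least
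$$\rho\left(2-\frac{16}{\log_2k}-O\big(k^{-3/8}\log^2k\big)\right),$$
which proves (b) for large $k$. □
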